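# Approximating Average-Case Tree Search with Non-Uniform Costs Takes Time $2^{\tilde\Theta(\epsilon^{-3/2})}$ under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is hidden in a vertex-weighted tree $T$. A query to a vertex $v$ costs $c(v)$ and either finds the target or names the component of $T-v$ containing it. Szyfelbein gave a $(4+\epsilon)$-approximation for the weighted average search cost and asked whether some constant ratio is unattainable. We show that the limit lies in the running time instead. Under Gap-ETH, no $(1+\epsilon)$-approximation runs in time $2^{o(\epsilon^{-3/2})}$ times a polynomial, even on spiders with unary input. We match this bound on all trees, up to a factor $\log(1/\epsilon)$ in the exponent. More generally, for total weight $2^{O(\epsilon^{-\alpha})}$ with rational $0<\alpha\le1$, both bounds hold with $1/2+\alpha$ in place of $3/2$. The problem is also strongly NP-hard on spiders, so it has no FPTAS unless P = NP.

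## 1 Introduction

Binary search extends from paths to trees. The searcher *queries* a vertex $v$ and learns either that $v$ is the target or which component of $T-v$ holds it. A strategy is described by a *decision tree* $D$. Its root is the first query, and its subtrees are decision trees for the resulting components.

Every vertex has a query cost $c(v)$ and a weight $w(v)$, which measures how often it is the target. Let $T_{D,v}$ be the subtree of remaining candidates when $v$ is queried. The *Tree Search Problem* asks to minimize
$$c_T(D)=\sum_{v}c(v)\,w(T_{D,v}).$$

Szyfelbein [20] introduced this problem, together with its version for general graphs. He proved it NP-hard on trees and obtained the ratio $4+\epsilon$ by recursively removing balanced separators. This is the best published ratio we know of, also after the follow-up [21]. We determine, up to a logarithmic factor in the exponent and under Gap-ETH, how much time it takes to bring the ratio down to $1+\epsilon$.

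### 1.1 Motivations and Applications

Unequal costs arise whenever tests take different amounts of time, as in locating a fault in a hierarchical system. With unit costs the problem has an FPTAS [4]. With arbitrary costs it has one when the number of non-leaf vertices is bounded [21]. The known NP-hardness is weak, so these results leave room for an FPTAS on all trees. We show that unequal costs rule this out, unless P = NP, already on *spiders*: trees with at most one vertex of degree above two.

### 1.2 Organization of the paper and our results

Section 2 sets up the notation and states the Gap Exponential Time Hypothesis (Gap-ETH). Section 3 proves our main result.

**Theorem 1.** *The Tree Search Problem on $n$-vertex spiders has the following properties.*

1. *It is strongly NP-hard and has no FPTAS unless P = NP.*
2. *Assume Gap-ETH and fix a rational $0<\alpha\le1$. No algorithm computes a $(1+\epsilon)$-approximation in time*
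$$2^{o(\epsilon^{-1/2-\alpha})}\cdot(n+c(T)+w(T))^{O(1)},$$
*even when all costs and weights are at most $2^{O(\epsilon^{-\alpha})}$.*

Section 4 shows that these exponents are the right ones.

**Theorem 2.** *Let $0<\epsilon\le1/4$ and $\Lambda=\min\{1/\epsilon,\log(w(T)+2)\}$. On every tree, a $(1+\epsilon)$-approximation can be computed in time $2^{O(\Lambda\epsilon^{-1/2}\log(1/\epsilon))}$ times a polynomial in the input length.*

Informally, call a stage of the search in which the candidate weight halves a *scale*. At accuracy $\epsilon$, two parts of the tree can exchange about $\epsilon^{-1/2}$ bits per scale. A choice can be remembered for about $1/\epsilon$ scales. Our reduction uses both capacities in full, and our algorithm shows that essentially nothing more is available.

Appendix A discusses related work. Appendix B gives two further limits: the analysis of the separator algorithm of [20] is tight as $\epsilon\to0$, and searching in split graphs is at least as hard to approximate as scheduling with precedence constraints.

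## 2 Notions and Preliminaries

Input costs and weights are nonnegative integers. We write $f(S)=\sum_{v\in S}f(v)$, and $\mathrm{OPT}$ denotes the least cost of a decision tree.

### 2.1 Decision trees and query sequences

A *query sequence* $\pi$ is a list of distinct vertices, deleted one after another. Deleting $v$ costs $c(v)$ times the weight of its current component, and $\operatorname{cost}(\pi)$ is the total. Let $\operatorname{rem}(\pi)$ be the largest weight of a component left at the end, or $0$ if none is left.

A list of all vertices defines a decision tree of the same cost: always query the first listed candidate. Every decision tree arises in this way. A sequence with $\operatorname{rem}(\pi)=0$ can be completed for free.

### 2.2 Jobs and profiles

A *job* has a cost $p>0$ and a weight $q\ge0$. The *value* of an ordered list of jobs is $\sum_{j\le j'}p_jq_{j'}$. If all weights are positive, job $j$ has *ratio* $\rho_j=p_j/q_j$, and the *profile* of the jobs is
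$$Q(\rho)=\sum_{j:\,\rho_j>\rho}q_j\qquad(\rho>0).$$
The next lemma is Smith's rule [19] in convex quadratic form (compare [18]).

**Lemma 1.** *Every order of jobs with positive weights has value at least $\frac12\sum_jp_jq_j+\frac12\int_0^\infty Q^2$. Equality holds if the ratios are nondecreasing.*

*Proof.* Two distinct jobs contribute at least $q_jq_{j'}\min\{\rho_j,\rho_{j'}\}$, with equality in sorted order. The sum of this expression over all ordered pairs, including $j=j'$, is $\int Q^2$. ∎

### 2.3 The source of hardness

Gap-ETH [10, 13] states that, for some constant $\gamma_0>0$, no $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\gamma_0$ fraction of the clauses.

> **Gap Equations Problem**
>
> **Input:** $m$ equations $\sum_{x\in E}x=1$ over Boolean variables, with $|E|\in\{2,3\}$. Every variable occurs in at least one and at most $\Delta$ equations.
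>
> **Output:** YES if there is a solution, and NO if every assignment violates at least $\gamma m$ equations.

**Lemma 2.** *For some constants $\Delta$ and $\gamma>0$, this problem is NP-hard and, under Gap-ETH, has no $2^{o(m)}$-time algorithm.*

*Proof.* Start from gap 3-SAT, which is NP-hard [2]. By the linear-size reduction of [14], we may assume that every variable occurs a bounded number of times.

We use a standard one-in-three gadget (see [15]). Introduce a variable for each literal, with equations $x+\bar x=1$. Replace a clause $x\vee y\vee z$ by
$$\bar x+u_1+u_2=1,\qquad y+u_2+u_3=1,\qquad \bar z+u_3+u_4=1,$$
with fresh variables $u_i$. For consistent literals, these equations are solvable exactly when the clause holds. Thus every false clause can be blamed on a violated equation, and each equation is blamed $O(1)$ times. ∎

## 3 Hardness of Searching in Trees

**Theorem 3.** *There are constants $C,\kappa>0$ with the following property. Given a Gap Equations instance with $m$ large and an integer $L$ with $C\log m\le L\le m^{2/3}$, one can compute in polynomial time a number $K$ and a spider with integer costs and weights at most $2^{O(L)}$, such that:*

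- *in the YES case, $\mathrm{OPT}\le K$;*
- *in the NO case, $\mathrm{OPT}>(1+\kappa L^2/m^2)K$.*

*Proof of Theorem 1.* Put $\epsilon=\kappa L^2/m^2$, so that a $(1+\epsilon)$-approximation decides the instance. For $L=\lceil C\log m\rceil$, all numbers and $1/\epsilon$ are polynomial in $m$. This gives the first claim.

For $L=\lfloor m^{2\alpha/(1+2\alpha)}\rfloor$, we have $L=\Theta(\epsilon^{-\alpha})$ and $\epsilon^{-1/2-\alpha}=\Theta(m)$. The running time in the second claim would then be $2^{o(m)}$, contradicting Lemma 2. ∎

In the reduction, each variable becomes a leg with two equally good strategies: query its even vertices, or query its odd vertices. Changing parity is expensive, so the leg carries one bit across all scales. Each equation is tested in a narrow interval of ratios.

### 3.1 How to build the spider

Let $b=\lceil m/L\rceil$, so that $m\le Lb\le2m$ and $b\le m\le b^3$. We use a sufficiently small absolute constant $\theta>0$ and a constant $0<\sigma\le\theta^2/(6\Delta)$ fixed later, both rational. Put $\lambda=1-\theta$, and choose $C$ so that $\lambda^L\le m^{-3}$. In Sections 3.1–3.3, the constants hidden by $O(\cdot)$ are absolute.

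**Slots.** Color the equations with $\chi=3\Delta$ colors so that equations sharing a variable get different colors. Put
$$N=(4\chi+2)L,\qquad I=\{2L,\dots,4\chi L\}.$$
Give each equation $E$ of color $k\in\{1,\dots,\chi\}$ its own *slot* $(i_E,a_E)$, where $i_E$ is even, $(4k-2)L<i_E\le4kL$, and $1\le a_E\le b$. There are $Lb\ge m$ slots per color.

**Shares.** For $0\le i\le N$ define
$$\beta_E(i)=\frac\sigma b\lambda^{|i-i_E|}+\frac\sigma{b^3}\lambda^{\operatorname{dist}(i,I)},\qquad t_x(i)=\sum_{E\ni x}\beta_E(i).$$
For $i\ge1$ let $\nu_E(i)=\beta_E(i)+\beta_E(i-1)$ and $\tau_x(i)=t_x(i)+t_x(i-1)$. The *share* $t_x(i)$ will set the size of leg $x$ at scale $i$. The definitions give:

- **(S1)** $\lambda\le t_x(i)/t_x(i-1)\le1/\lambda$.
- **(S2)** $t_x(i)\le2\Delta\sigma/b\le\theta$, and $t_x(i)\ge\sigma/b^3$ for $i\in I$.
- **(S3)** $\sum_E\beta_E(i)\le2\sigma/\theta+\sigma m/b^3\le3\sigma/\theta$, so $\sum_xt_x(i)\le9\sigma/\theta$.
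- **(S4)** $\sum_xt_x(i)\le6\sigma/b^3$ for $i\in\{0,1,N-1,N\}$.
- **(S5)** $0\le\tau_x(i_E)-\nu_E(i_E)\le4\Delta\sigma/b^3$ for $x\in E$.

For (S4), these indices have distance at least $L$ from $I$. For (S5), every other equation $E'\ni x$ has $|i_{E'}-i_E|>2L$.

**Reference jobs.** Consider the following auxiliary jobs.

- For $0\le j\le N+2$, a *large* job of ratio $4^j$ and weight $2^{-j}$. The weights for $j=0$ and $j=N+2$ are doubled.
- For $1\le i\le N$ and $0\le a\le b$, a *small* job of ratio $r_{i,a}=2\cdot4^i(1+\theta a/b)$. Its weight $\mu_{i,a}$ is $\theta2^{-i}$ if $a=0$, and $\theta2^{-i}/b$ otherwise.

Let $\bar Q$ be their profile, and define
$$F(p,q)=q\int_0^{p/q}\bar Q,\qquad\varphi_{i,a}=F(r_{i,a},1).$$
A reference job of ratio $r$ and weight $\mu$ contributes $\mu\min\{p,rq\}$ to $F(p,q)$. If $4^j\le p/q\le4^{j+1}$ with $0\le j\le N+1$, the large jobs together contribute exactly $2^{j+1}q+2^{-j}p$. By the inequality of means,
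$$F(p,q)\ge\sqrt{8pq}\qquad\text{whenever }1\le p/q\le4^{N+2}.\tag{1}$$
The small jobs contribute $O(\theta)\sum_l2^{-l}\min\{4^i,4^l\}=O(\theta2^i)$ to $\varphi_{i,a}$. Hence
$$4\cdot2^i\le\varphi_{i,a}\le(4+O(\theta))2^i.\tag{2}$$

**Legs.** The spider has center $o$. For each variable $x$ it has a path $z_1,\dots,z_N$, with $z_N$ adjacent to $o$. We omit the index $x$ when discussing one leg.

If an equation containing $x$ occupies a slot $(i,a)$, put $(r_i,\varphi_i)=(r_{i,a},\varphi_{i,a})$. There is at most one such equation for each $i$. Otherwise put $(r_i,\varphi_i)=(r_{i,0},\varphi_{i,0})$.

Start with $w_N=t(N)2^{-N}/6$. For $i=N,\dots,1$, let $q_i$ be the positive root of
$$\varphi_iq_i+r_iq_i\,(q_i/2-w_i)=\tau(i),\tag{3}$$
and put $c_i=r_iq_i$ and $w_{i-1}=q_i-w_i$. The vertex $z_i$ gets cost $c_i$ and weight $w_i$. We work with these real numbers and round them in Section 3.4.

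**Lemma 3.** *We have $q_i=(1+O(t(i)))\,\tau(i)/\varphi_i$. Moreover, up to factors $1+O(\theta)$, the numbers $q_i$, $w_i$ and $c_i$ equal $t(i)2^{-i}/2$, $t(i)2^{-i}/6$ and $t(i)2^i$, respectively.*

*Proof.* Write $w_i=\omega_it(i)2^{-i}$ and $q_i=u_it(i)2^{-i}$. Equation (3) becomes
$$\varphi_i2^{-i}u_i+r_i4^{-i}\,t(i)\,u_i(u_i/2-\omega_i)=\tau(i)/t(i)=2+O(\theta).$$
Suppose that $0\le\omega_i\le1$. By (2) and (S2), the left side has derivative at least $3$ for $u_i\ge0$. So $u_i\le1$, and the second term is $O(t(i))$. This gives the first claim and $u_i=1/2+O(\theta)$.

By (S1), $\omega_{i-1}=(u_i-\omega_i)/2+O(\theta)$. Therefore
$$|\omega_{i-1}-1/6|\le|\omega_i-1/6|/2+O(\theta).$$
Since $\omega_N=1/6$, induction gives $\omega_i=1/6+O(\theta)$ throughout. ∎

**Leaves.** For $a\ge1$, let $y_{i,a}=\nu_E(i)$ if an equation $E$ occupies $(i,a)$, and $y_{i,a}=0$ otherwise. Let $n_E(i)$ be $1$ for even $i$ and $|E|-1$ for odd $i$. Define $y_{i,0}\ge0$ by
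$$\sum_{a=0}^by_{i,a}=\sum_En_E(i)\,\nu_E(i).\tag{4}$$

For every reference job, attach to $o$ a leaf whose cost-to-weight ratio is that job's ratio. For a large job, the leaf has the job's weight. For the small job $(i,a)$, it has weight $\mu_{i,a}-y_{i,a}/\varphi_{i,a}$. This is at least $\mu_{i,a}/2$, by (2) and the bounds $y_{i,0}\le12\sigma/\theta$ and $y_{i,a}\le4\sigma/b$ for $a\ge1$.

Thus the leaves have profile $\bar Q$ with some weight missing, which the legs must supply.

**Center.** Put $w(o)=0$ and $c(o)=1+c(V(T)\setminus\{o\})\,w(T)/w_{\min}$, where $w_{\min}$ is the least positive weight. Every optimal decision tree then queries $o$ only when $o$ is the sole candidate. We consider only decision trees with this property.

### 3.2 How to search in the spider

Fix $D$ and follow its search for $o$. View each query before $o$ as a job. Its cost $p$ is the query cost, and its weight $q$ is the weight that it removes from the candidate set.

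Every attached leaf is a job. On each leg, the queried vertices are $z_{i_1},\dots,z_{i_s}$ in this order, where $0=i_0<i_1<\dots<i_s=N$. Two consecutive indices $i'<i$ define a *step* $(i',i]$ of *length* $i-i'$. This is the job with
$$p=c_i,\qquad q=w_{i'+1}+\dots+w_i.$$
The *price* of a job at vertex $z$ is $F(p,q)+p\,(q/2-w(z))$. The *penalty* of a step $(i',i]$ is its price minus $\sum_{l=i'+1}^it(l)$.

Let $Q$ be the profile of all jobs, and let $\Pi$ be the sum of all penalties. Define the following number, which does not depend on $D$:
$$B=\sum_vc(v)w(v)+\sum_{\text{attached leaves}}\text{price}+\sum_x\sum_{l=1}^Nt_x(l)-\frac12\int\bar Q^2 .$$

**Lemma 4.** *We have*
$$c_T(D)\ge B+\Pi+\frac12\int(Q-\bar Q)^2.$$
*Equality holds if the jobs have nondecreasing ratios and every step has length at most two.*

*Proof.* The job queries contribute exactly the value of their order. Every other vertex $v$ contributes at least $c(v)w(v)$, with equality if all steps have length at most two. Lemma 1 therefore gives
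$$c_T(D)\ge\sum_vc(v)w(v)+\sum_{\text{jobs}}p\,(q/2-w(z))+\frac12\int Q^2.$$
Now substitute $Q^2=2Q\bar Q-\bar Q^2+(Q-\bar Q)^2$ and $\int Q\bar Q=\sum_{\text{jobs}}F(p,q)$. ∎

Call a step *irregular* if its length is not two.

**Lemma 5.** *A step $(i-2,i]$ has weight $q_i$, ratio $r_i$ and penalty $0$. An irregular step $(i',i]$ has penalty at least*
$$\frac{\sqrt{8pq}}{500}\ \ge\ \frac1{500}\sum_{l=i'+1}^it(l).$$

*Proof.* The first claim follows from $q_i=w_{i-1}+w_i$ and (3).

Let $h=i-i'$ and $S=\sum_{l=i'+1}^it(l)$. By (S1) and Lemma 3,
$$p=e^{\pm O(\theta)}t(i)2^i,\qquad q=e^{\pm O(\theta h)}t(i)2^{-i}\,\frac{2^h-1}6,\qquad S=e^{\pm O(\theta h)}h\,t(i).\tag{5}$$
Since $h\le i\le N$, the ratio $p/q$ lies in $[1,4^{N+2}]$, so (1) applies. Also
$$\frac{\sqrt{8pq}}S\ge e^{-O(\theta h)}f(h),\qquad\text{where } f(h)=\frac1h\sqrt{\frac{4(2^h-1)}3}.$$
We have $f(1)>1.15$, $f(3)>1.018$, and $f(h+1)/f(h)\ge3\sqrt2/4>1.06$ for $h\ge3$. Thus $f(h)\ge1.005^h$ for $h\ne2$. For small $\theta$, every irregular step therefore has $\sqrt{8pq}\ge1.004\,S$.

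The remaining term $p(q/2-w_i)$ of the price is nonnegative for $h\ge2$. For $h=1$ it equals $-pq/2$, which is at least $-0.001\sqrt{8pq}$ because $pq=O(\theta^2)$. So the penalty is at least $(0.999-1/1.004)\sqrt{8pq}\ge\sqrt{8pq}/500$. ∎

### 3.3 The two cases

**Lemma 6.** *In the YES case, $\mathrm{OPT}\le B+C_1(\sigma^4+1/b)L/b^2$, where $C_1$ depends only on $\theta$ and $\Delta$.*

*Proof.* Fix a solution. On the leg of a true variable, use the steps $(0,2],(2,4],\dots,(N-2,N]$. On the leg of a false variable, use
$$(0,1],\ (1,3],\ \dots,\ (N-3,N-1],\ (N-1,N].$$
By (5), each of these steps that ends at $i$ has ratio between $1.9\cdot4^i$ and $6.1\cdot4^i$. The ratios thus increase along every leg. We can therefore execute all jobs in order of ratio, and Lemma 4 holds with equality.

A step of length one that ends at $i$ has penalty at most $F(c_i,w_i)\le F(c_i,q_i)=O(t(i))$. By (S4), $\Pi=O(\sigma/b^3)$.

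Write $Q-\bar Q=\sum_{i=1}^NR_i$, where $R_i$ is the profile of the steps ending at $i$ minus
$$\sum_{a=0}^b\frac{y_{i,a}}{\varphi_{i,a}}\,\mathbf 1[\rho<r_{i,a}].$$
The function $R_i$ vanishes for $\rho\ge4^{i+2}$. We claim that $|R_i|\le\xi2^{-i}$, where
$$\xi=O\!\left(\frac{\Delta\sigma^2}{\theta b}+\frac{\Delta\sigma}{b^2}\right).$$
For $i\in\{1,N\}$ this follows from (S4).

For $1<i<N$, the steps ending at $i$ have length two. They belong to the true variables if $i$ is even, and to the false variables if $i$ is odd. Replace the weight of each such step of ratio $r_{i,a}$ by $\tau_x(i)/\varphi_{i,a}$. By Lemma 3, (S2) and (S3), the total change is
$$O\Big(\sum_xt_x(i)^2\Big)2^{-i}=O\Big(\frac{\Delta\sigma^2}{\theta b}\Big)2^{-i}.$$

Let $y'_{i,a}$ be the sum of $\tau_x(i)$ over these steps of ratio $r_{i,a}$. Every equation has exactly one true variable, so (4) gives $\sum_ay'_{i,a}=\sum_ay_{i,a}$. For the same reason, (S5) gives $|y'_{i,a}-y_{i,a}|\le4\Delta\sigma/b^3$ for $a\ge1$. Hence $\sum_a|y'_{i,a}-y_{i,a}|\le8\Delta\sigma/b^2$, and the claim follows from (2).

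Finally,
$$\int(Q-\bar Q)^2\le\sum_{i,l}\xi^2\,2^{-i-l}\,4^{\min\{i,l\}+2}\le48\,\xi^2N.$$
Together with the bound on $\Pi$, this proves the lemma. ∎

**Lemma 7.** *In the NO case, for large $m$, $\mathrm{OPT}\ge B+C_2\sigma^2L/b^2$, where $C_2>0$ depends only on $\theta$, $\Delta$ and $\gamma$.*

*Proof.* Take an optimal decision tree. Call a leg *clean* if none of its irregular steps contains an index of $I$. By Lemma 5 and (S2), a leg that is not clean has total penalty at least $\sigma/(500b^3)$.

On a clean leg, all steps meeting $I$ end at indices of the same parity. Set its variable to true if this parity is even, and to false otherwise. Set the other variables arbitrarily. At least $\gamma m$ equations are violated.

Consider a violated equation $E$ in slot $(i,a)$. Put
$$r=r_{i,a},\qquad g=\frac{\theta4^i}b,\qquad q_E=\frac{y_{i,a}}{\varphi_{i,a}}\ge\frac{\sigma2^{-i}}{3b}.$$
Its *window* is the interval $(r-g,r+g)$. The windows of different equations are disjoint, and $r$ is the only reference ratio in this window. There are three cases.

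1. *Some leg of $E$ is not clean.* Each such leg accounts for at most $\Delta$ equations.

2. *The irregular steps with ratio in the window have total weight at least $q_E/4$.* Each of them has $\sqrt{8pq}\ge2^iq$. Their total penalty is therefore at least $\sigma/(6000b)$.

3. *Neither of the above holds.* The length-two steps of ratio $r$ then correspond exactly to the true variables of $E$. Their number is $0$, $2$ or $3$. By Lemma 3, (S2) and (S5), each has weight $(1+O(\Delta/b))q_E$. The leaf of ratio $r$ is lighter than its reference job by exactly $q_E$.

   So, apart from irregular steps, $Q-\bar Q$ has a single jump in the window. It lies at $r$ and has absolute size at least $q_E/2$. For every $0<s<g$, the values of $Q-\bar Q$ at $r-s$ and $r+s$ thus differ by at least $q_E/4$. Hence
   $$\int_{r-g}^{r+g}(Q-\bar Q)^2\ge\frac{g\,q_E^2}{32}\ge\frac{\theta\sigma^2}{288\,b^3}.$$

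One of the cases applies to at least $\gamma m/3$ equations. All penalties are nonnegative, so Lemma 4 gives
$$\mathrm{OPT}-B=\Omega\!\left(\frac{\gamma\theta\sigma^2m}{\Delta b^3}\right).$$
The lemma follows from $m\ge Lb/2$. ∎

### 3.4 Proof of Theorem 3

Fix $\sigma$ so small that $C_1\sigma^2\le C_2/4$, and put $\Gamma=C_2\sigma^2L/b^2$. For large $m$, the optimum is at most $B+\Gamma/2$ in the YES case and at least $B+\Gamma$ in the NO case.

We next check that $|B|=O(L)$. The profile $\bar Q(\rho)$ is $O(\min\{1,\rho^{-1/2}\})$ and vanishes beyond $4^{N+2}$, so $\int\bar Q^2=O(N)$. The attached leaves have profile at most $\bar Q$, so their sums of $pq$ and of $F(p,q)$ are also $O(N)$. The terms from the legs total $O(N)$ by Lemma 3, (S2) and (S3).

All nonzero costs and weights lie between $2^{-O(L)}$ and $2^{O(L)}$. Each step of the recursion for $(u_i,\omega_i)$ is $O(1)$-Lipschitz, so working with $O(L)$ bits determines them to relative error $o(m^{-3})$. Scale them by $2^{O(L)}$ and round to integers, with total relative error at most $m^{-3}$.

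Apart from the scaling, this changes the cost of each decision tree by a factor $1\pm3m^{-3}$. The two bounds on the optimum move by $O(L/m^3)=o(\Gamma)$. Let $K$ be a scaled approximation of $B+3\Gamma/4$. Since $|B|=O(L)$ and $\Gamma=\Theta(L/b^2)$, the relative gap is $\Omega(1/b^2)=\Omega(L^2/m^2)$. ∎

## 4 A Matching Scheme for Trees

We show that a near-optimal sequence enters any relevant part of the tree only $O(\epsilon^{-1/2})$ times per scale. We then find such a sequence by dynamic programming. Vertices of cost zero can be queried first, so we assume positive costs. Put $d=\lceil\epsilon^{-1/2}\rceil$.

### 4.1 Clusters

Let $H$ be a tree with $n\ge2$ vertices. A *portal* of a subtree $X$ is a vertex of $X$ incident with an edge outside $X$. The other vertices of $X$ form its *interior* $X^\circ$.

By [1, Theorem 1], one can compute in polynomial time a binary hierarchy of subtrees, called *clusters*, with the following properties. Its height is $O(\log n)$, its root is $H$, and its leaves are the edges. Every cluster has at most two portals. Every non-leaf cluster is the union of its two children, which share exactly one vertex.

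The interiors form a laminar family. Fix a linear order $\prec$ of the vertices in which every interior is an interval. We sort disjoint sets by their $\prec$-least elements.

A set is *pure* for $X$ if it is contained in $X^\circ$ or disjoint from $X$. A vertex $z$ *splits* a set if the set does not lie in one component of $H-z$. A set split by no portal of $X$ is pure for $X$.

### 4.2 How to reorder the queries

Root $H$ arbitrarily, and suppose that the vertices of a set $J$ are jobs. An order of $J$ is *feasible* if each job comes after its descendants. Any set of jobs forms a forest, in which the parent of a job is its lowest proper ancestor in the set.

We use a classical fact [11, 16]. Some minimum-value feasible order is a concatenation of *blocks*, each connected in this forest, with nondecreasing *slopes* $p/(p+q)$. Here $p$ and $q$ are the totals of the block. To see this, take a job of maximum slope. Adjacent swaps move it later without loss, until it is last or immediately precedes its parent. In the first case, remove it as the last block. In the second, merge it with its parent. Neither operation raises the maximum slope, so induction applies.

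**Lemma 8.** *Suppose that $q(J)>0$ and that $J$ has a feasible order of value $V$. Then $J$ has a partition into sets $A_1,\dots,A_t$, called atoms, such that:*

1. *no job lies in an earlier atom than one of its descendants;*
2. *$\sum_{a\le a'}p(A_a)q(A_{a'})\le V+O(p(J)q(J)/d^2)$;*
3. *for every cluster $X$, the list of atoms can be divided into $O(d)$ stretches, each of which is a single atom or has a pure union.*

*Proof.* Scale so that $p(J)=q(J)=1/2$, and call $p(A)+q(A)$ the *size* of $A$. We maintain a feasible order divided into consecutive *pieces*, starting with one piece.

In round $i=0,\dots,\lceil2\log_2d\rceil-1$, put $d_i=\lceil d\,2^{-i/4}\rceil$. Process every piece with more than one job as follows, where $s$ is its size.

- Cut it into a first part, one middle job and a second part, with both parts of size at most $s/2$.
- Reorder each part optimally into blocks. Divide these greedily into $O(d_i)$ groups of consecutive blocks, each group being a single block or having size at most $s/d_i$.
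- In each group, take the connected components in the forest of that part. List them in $\prec$-order, keeping the order inside each component.

These components and the middle job are the new pieces. Two comparable jobs of a group lie in the same component, because the jobs between them in the forest are scheduled between them. So the order remains feasible. The final pieces are the atoms, which proves claim 1.

For claim 2, exchanging the relative order of two blocks costs the product of their sizes times the difference of their slopes. The ranges of slopes of the groups in one part have total length at most $1$. So processing a piece adds at most $2s^2/d_i^2$ to the value.

In round $i$, the processed pieces have sizes at most $2^{-i}$, summing to at most $1$. The round therefore adds at most $2\cdot2^{-i/2}/d^2$, and all rounds add $O(1/d^2)$. Every atom with more than one job has size at most $1/d^2$. Charging it the full amount $p(A)q(A)$ adds at most $1/d^2$ in total.

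For claim 3, fix a vertex $z$ and a processed piece. We show that $z$ splits at most one of the components obtained from it. Each component has a top job that is an ancestor of all its other jobs. If $z$ splits the component, this top is $z$ or an ancestor of $z$, and the component meets the subtree of $z$.

By connectivity, such a component contains the lowest job of its part that is $z$ or an ancestor of $z$. So each part has at most one such component. Both parts cannot have one, since the top job in the first part would precede a descendant in the second.

Subsets of unsplit sets are unsplit. Hence, in every round, at most two processed pieces are split by a portal of $X$. Each is replaced by $O(d_i)$ groups and a middle job. Apart from at most two split components, the components in these groups are pure, and those inside $X^\circ$ are consecutive within each group. Thus the round adds $O(d_i)$ stretches, and $\sum_id_i=O(d)$. ∎

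A *run* of a set in a sequence is a maximal interval of entries from that set.

**Lemma 9.** *Let $k>0$, let $h\ge1$ be an integer, and suppose that $w(H)\le2^hk$ and $\operatorname{rem}(\pi^*)\le k$. There is a sequence $\pi$, using only vertices of $\pi^*$, with $\operatorname{rem}(\pi)\le k$ and $\operatorname{cost}(\pi)\le(1+O(\epsilon))\operatorname{cost}(\pi^*)$, in which every cluster interior has $O(hd)$ runs.*

*Proof.* We build a sequence for a subtree $U$ recursively, starting with $U=H$. If $w(U)\le k$, the sequence is empty.

Otherwise put $U_1=U$, and let $v_j$ be the first vertex of $\pi^*$ in $U_j$. If $U_j-v_j$ has a component of weight above $\max\{k,w(U)/2\}$, call it $U_{j+1}$ and continue. Let $J=\{v_1,\dots,v_s\}$ be the resulting set, and root $H$ at $v_s$.

Make each $v\in J$ a job of cost $c(v)$. Its weight is the total weight of the vertices of $U$ whose lowest ancestor in $J$, allowing the vertex itself, is $v$. The order $v_1,\dots,v_s$ is feasible and has value
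$$V=\sum_jc(v_j)w(U_j)\ge c(J)w(U)/2.$$
The cost of $\pi^*$ restricted to $U$ is $V$ plus the costs of its restrictions to the components of $U-J$.

Apply Lemma 8. For each atom in turn, output its vertices in $\prec$-order. Then output the recursive sequences of the components of $U-J$ that hang directly below its vertices, with these components also in $\prec$-order.

A vertex of $A_a$ is not a descendant of any job in an earlier atom. It is therefore queried in a component of weight at most $\sum_{a'\ge a}q(A_{a'})$. So the queries to $J$ cost at most $(1+O(\epsilon))V$. Every component of $U-J$ is cut off before its own sequence starts. The bounds on $\operatorname{cost}$ and $\operatorname{rem}$ follow by induction.

Now fix a cluster $X$. A subtree without a portal is pure. The nonempty calls occupy at most $h$ recursion levels, and at most two calls on each level contain a portal. Consider such a call, and set aside its at most two recursive calls that contain portals.

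A portal-free component hanging from a non-portal job lies on the same side of $X$ as that job. Hence a pure stretch of atoms produces a pure stretch of output. A single atom produces $O(1)$ runs of $X^\circ$, since its vertices and its components are sorted. So the call contributes $O(d)$ runs, giving $O(hd)$ in total. ∎

### 4.3 The dynamic program

Let $\mathrm{OPT}_k(H)$ be the least cost of a sequence for $H$ with $\operatorname{rem}\le k$.

**Lemma 10.** *Let $k>0$, let $h\ge1$ be an integer, and suppose that $w(H)\le2^hk$. A sequence with $\operatorname{rem}\le2k$ and cost at most $(1+O(\epsilon))\mathrm{OPT}_k(H)$ can be found in time $(hd)^{O(hd)}$ times a polynomial.*

*Proof.* The cases $w(H)\le k$ and $n=1$ are trivial.

*Bounding the numbers.* An optimal sequence makes no query in a component of weight at most $k$. Guess its largest query cost $g$, so that $\mathrm{OPT}_k(H)\ge gk$, and forbid querying costlier vertices. Add $\epsilon k/n$ to every weight and $\epsilon g/(2^hn)$ to every cost.

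The optimal sequence now has $\operatorname{rem}\le(1+\epsilon)k$ and cost at most $(1+\epsilon)^2\mathrm{OPT}_k(H)$. Let $\pi$ be the sequence obtained from it by Lemma 9. Choose $M=O(hd)$ to exceed the bound on the number of runs by two.

*Plans.* A *plan* for a cluster $X$ is a sequence of allowed vertices of $X$, divided into at most $M$ consecutive *batches*. Every queried portal must form a batch of its own. The *type* of a plan records the number of batches, the batch of each portal, and the first batch meeting the path between the portals, whenever these exist.

Say that $v$ *sees* $x$ if $v$ is the first queried vertex on the path from $v$ to $x$. With a plan we store the following numbers, where $z$ ranges over the portals:

- $P(z,j)$, the total cost of the vertices of $X^\circ$ in batch $j$ that see $z$;
- $R(z,j)$, the total weight of the vertices of $X^\circ$ whose path to $z$ avoids the first $j$ batches, for $j\ge0$;
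- $Y$, the sum of $c(v)w(x)$ over $v,x\in X^\circ$ such that $v$ sees $x$;
- $Z$, the largest weight of a remaining component that contains no portal, or $0$ if there is none.

At the root, $Y$ is the cost and $Z$ is $\operatorname{rem}$.

*Merging.* Let the children $X_1,X_2$ of $X$ share the vertex $y$, and let $S$ be the set of their portals. Two plans can be merged if both or neither query $y$. To merge them, interleave their batches, identifying the two copies of $\{y\}$. Then concatenate some consecutive batches so as to obtain a plan for $X$. There are $2^{O(M)}$ patterns for doing this.

Fix the two types and the pattern. For any two vertices of $S$, these determine the first old batch meeting the path between them. In particular, they determine the new type. A path from $X_1^\circ$ to a vertex of $S$ either ends at a portal of $X_1$, or reaches $y$ and follows the portal path of $X_2$. The same holds symmetrically. A path between the two interiors consists of two paths to $y$.

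Call the old numbers $P,R$ and the costs and weights of vertices of $S$ *basic*. The preceding description gives the following formulas, whose terms depend only on the types and the pattern.

- Every new $P$ and $R$ is a sum of basic numbers.
- The new $Y$ is $Y_1+Y_2$ plus a sum of products of two basic numbers. For example, pairs with $v\in X_1^\circ$ in batch $j$ and $x\in X_2^\circ$ contribute $P_1(y,j)R_2(y,j')$, where $j'$ batches of $X_2$ precede that batch.
- The new $Z$ is the maximum of $Z_1$, $Z_2$ and the weights of the remaining components that meet $S$ but contain no portal of $X$. Such a weight consists of weights from $S$ and at most one final value of $R$ from each child.

*Trimming.* We trim the tables in the standard way [12]. Let $\delta=\epsilon/(\ell_0+1)$, where $\ell_0$ is the height of the hierarchy. At a leaf, keep all plans. At any other cluster, try all merges of kept plans. Keep one plan for each type and each choice of $\lfloor\log_{1+\delta}(\cdot)\rfloor$ for all stored numbers, treating zero separately.

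The sequence $\pi$ induces a plan for each cluster, whose batches are the runs of the interior and the queried portals. The plan induced on a parent is a merge of those induced on its children.

By induction, a cluster of height $\ell$ keeps a plan of the induced type with the following guarantee. Its $P$, $R$ and $Z$ are at most $(1+\delta)^\ell$ times the induced values, and its $Y$ is at most $(1+\delta)^{2\ell}$ times the induced value. So some plan at the root has $Z\le e^\epsilon(1+\epsilon)k\le2k$ and $Y\le(1+O(\epsilon))\mathrm{OPT}_k(H)$.

Return the cheapest root plan with $Z\le2k$, over all guesses. Restoring the original costs and weights can only decrease both quantities.

*Running time.* The nonzero values of each stored number span a ratio of at most $(2^hn/\epsilon)^{O(1)}$. Each number thus has $(M\log(2n))^{O(1)}$ rounded values, and every table has size $(M\log(2n))^{O(M)}$. Since $(\ln x)^a\le a^ax$ for $x,a\ge1$, this is $M^{O(M)}n$. ∎

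### 4.4 Proof of Theorem 2

Let $\ell=\lceil1/\epsilon\rceil$. If $w(T)\le2^\ell$, apply Lemma 10 with $k=1/4$ and $h=O(\Lambda)$. The weights are integers, so the returned sequence has $\operatorname{rem}=0$.

Otherwise we separate distant scales by a shift, as Sitters [17] did for minimum latency. For each $s\in\{0,\dots,\ell-1\}$, use the thresholds $k_i=2^{s+i\ell}$ with $i\in\mathbb Z$. Start with the least $i$ for which $k_{i+1}\ge w(T)$, and proceed downwards.

In stage $i$, every current component $H$ has weight at most $2k_{i+1}$. Apply Lemma 10 to it with $k=k_i$ and $h=\ell+1$. Stop after the first stage with $2k_i<1$.

Let $D^*$ be optimal and put $W_v=w(T_{D^*,v})$. The vertices with $W_v>k_i$ are closed under taking ancestors in $D^*$. List those lying in $H$, ancestors first. This sequence has $\operatorname{rem}\le k_i$ and queries each $v$ at weight at most $\min\{W_v,2k_{i+1}\}$.

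Up to a factor $1+O(\epsilon)$, all stages together therefore cost at most
$$\sum_vc(v)\Big(W_v+2\sum_{i:\,k_i<W_v}k_i\Big).$$
The inner sum averages at most $2W_v/\ell$ over $s$. The best shift thus gives cost $(1+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

## 5 Conclusions and further work

On trees, the ratio $4+\epsilon$ can be lowered to $1+\epsilon$. Under Gap-ETH this takes time exponential in $\epsilon^{-3/2}$, up to a logarithmic factor in the exponent, and spiders already attain this bound. The exponent falls towards $1/2$ as the range of the weights shrinks.

We do not know whether the factor $\log(1/\epsilon)$ in Theorem 2 is necessary. Our results also leave open whether the ratio $O(\sqrt{\log n})$ of [20] for general graphs can be improved.

## A Related work

**Vertex queries, average-case cost.** With unit costs, the centroid strategy has tight ratio $2$ [5], and there are a PTAS [6] and an FPTAS [4]. For arbitrary costs, the closest work is [20, 21]. The parametrized FPTAS of [21] already draws on single-machine scheduling. The $2$-approximation in that paper concerns monotone target-dependent costs, which do not include arbitrary costs $c(v)$.

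**Vertex queries, worst-case cost.** For trees with arbitrary costs, [9] gives a quasi-polynomial approximation scheme and a polynomial-time $O(\sqrt{\log n})$-approximation. Our bounds concern only the average-case objective.

**Edge queries, average-case cost.** The unit-cost problem on trees is NP-hard and has an FPTAS for bounded degree [8]. This is the source of the hardness in [20]. The separator analysis of [20] builds on the analysis of hierarchical clustering in [7].

## B Two further limits

### B.1 The separator algorithm

The tree algorithm of [20] removes a set that costs no more than the cheapest set leaving components of at most half the weight. Its own components have at most a $(1+\delta)/2$ fraction of the weight, where $\delta=\epsilon/(4+\epsilon)$. It then recurses. The following example uses the two-copy recursion of [5].

**Theorem 4.** *For rational $0<\epsilon\le1/4$, the approximation ratio of this algorithm is at least $(4-2\epsilon)/(1+7\epsilon)$.*

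*Proof.* Let $T_0$ be one vertex of cost $1$ and weight $1$. Form $T_h$ from two copies of $T_{h-1}$, with weights scaled by $(1-\epsilon)/2$. Join their roots through a *connector* of cost $2-\epsilon$ and weight $\epsilon$, and keep the root of the first copy as the root. All numbers can be scaled to integers.

The connector halves the weight, so the algorithm's set costs less than $2$ and is a single vertex. Removing any other vertex leaves a component of weight at least $(1+\epsilon)/2>(1+\delta)/2$. Thus the algorithm always picks connectors, and its cost tends to $(2-\epsilon)/\epsilon$ as $h\to\infty$.

Instead, query the root. Each resulting component is a connector together with a second copy. Query the root of that copy, and continue in the same way. A random target reaches depth $j$ of the recursion with probability $(1-\epsilon)^j$. There it causes a unit-cost query with probability $(1+\epsilon)/2$. The first query and a possible final connector cost at most $3$ together. Hence $\mathrm{OPT}\le3+(1+\epsilon)/(2\epsilon)$, which gives the ratio. ∎

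### B.2 Split graphs

A *split graph* has a vertex partition into a clique and an independent set. The problem $1|\mathrm{prec}|\sum w_jC_j$ asks for an order of jobs that respects given precedence constraints and minimizes the total weighted completion time.

Under their variant of the Unique Games Conjecture, Bansal and Khot [3] showed that this problem is NP-hard to approximate within any constant below $2$. Restricting the processing times to $0$ and $1$ does not change its approximation threshold [22]. By the next theorem, the same conditional hardness holds for searching in split graphs.

**Theorem 5.** *For constants $r\ge1$ and $\delta>0$, a polynomial-time $r$-approximation for average-case search in split graphs yields an $(r+\delta)$-approximation for $1|\mathrm{prec}|\sum w_jC_j$ with unary processing times.*

*Proof.* Let $N_j$ consist of job $j$ and all its predecessors. Jobs with $p(N_j)=0$ can be scheduled first and removed, so all completion times are at least $1$. Let $P$ be the total processing time, let $M$ be a large constant integer, and put $K=M^2P$.

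Make the jobs a clique, giving $j$ cost $Mp_j$ and weight $0$. For each $j$, add $K$ independent vertices with neighborhood $N_j$, cost $1$ and weight $w_j$. Querying the clique in the order of an optimal schedule costs at most $K(M+1)$ times the scheduling optimum.

Conversely, in any decision tree the clique lies on one path from the root. Let $j^*$ be the last member of $N_j$ on this path. Let $C'_j$ be the total processing time of the clique vertices up to and including $j^*$.

Each of the $K$ vertices added for $j$ is a descendant or an ancestor of $j^*$. Finding a descendant costs at least $MC'_j$. The ancestors lie on one path, so all but at most $MP$ of them cost at least $MP\ge MC'_j$ to find. The decision tree therefore costs at least $(K-MP)M\sum_jw_jC'_j$.

Sort the jobs by the position of $j^*$, breaking ties topologically. This gives a feasible schedule with $C_j\le C'_j$. Its approximation ratio is at most $r(M+1)/(M-1)$, which is below $r+\delta$ for large $M$. ∎
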